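# *Count3:* Unconditional Depth Bounds for Decoder-only Next Token Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoder-only next token prediction (ENTP) solves the Count3 task with a constant number of layers. Ewer et al. (2024) argued, from an unproved conjecture, that a decoder of fixed dimension and logarithmic precision needs $\Omega(n)$ layers for it. How many layers does a decoder really need? We prove unconditionally that it needs $\Omega(\log n/\log\log n)$, even to be correct on an $n^{-1/40}$ fraction of uniformly random inputs. A three-layer encoder is correct on all inputs. At fixed dimension, this depth is exponentially larger than the one reached by the unconditional encoder–decoder separation of Chen, Peng and Wu. We also show that the conjectured linear bound is false: on the inputs for which the encoder was originally constructed, a decoder of fixed dimension solves Count3 with $O(\sqrt n\log^2 n)$ layers.

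## 1 Introduction

A decoder-only Transformer fixes the keys and values of a token before it sees the next one. An encoder used for next token prediction recomputes them at every step. Ewer et al. (2024) asked what this recomputation gains and gave two answers. Their Theorems 4.1 and 4.2 separate the architectures for exact realization on unbounded real inputs. Their Lemmas 6.2 and 6.3 separate them on a discrete task, Count3, where constant depth suffices for an encoder and linear depth is claimed to be necessary for a decoder.

The second answer rests on their Conjecture 6.1, a time–space trade-off for all algorithms computing Count3. We determine what can be said without it. Our findings are as follows.

**An Unconditional Lower Bound.** A decoder with $L$ layers, dimension $D$ and precision $p$ predicts Count3 on a random sequence of length $n$ with probability at most $(LDp)^{O(LD)}n^{-1/20}$. The MLPs and positional embeddings are arbitrary. A fixed-size encoder therefore computes a function on a finite vocabulary that no fixed-size, log-precision decoder can approximate.

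**Decoders of Sublinear Depth.** We construct a one-head decoder with fixed dimension, constant-width ReLU MLPs and $O(\sqrt n\log^2n)$ layers. It computes Count3 whenever the tokens are smaller than the current length, as assumed in the encoder construction of Ewer et al. With $O(n^{9/10}\log^2n)$ layers, it suffices that the tokens are smaller than $n$.

## 2 Related Work

**Expressive Power of Encoders and Decoders.** Count3 is a variant of Match3, which Sanford et al. (2023) proved hard for one attention layer. The closest unconditional result is due to Chen et al. (2024). They show that an $L$-layer decoder cannot solve $L$-sequential function composition when $Dp\le n^{2^{-4L}}$, while an encoder with $O(\log L)$ layers and polylogarithmic size can. Their lower bound stops at depth $O(\log\log n)$, and their task and encoder depend on the depth to be beaten. Ours reaches depth $\Omega(\log n/\log\log n)$ with one task and a three-layer encoder, and it holds on average. On the other hand, their theorem covers much wider decoders. Kozachinskiy et al. (2026) separate masked from unmasked *linear* attention. We know of no earlier unconditional multi-layer lower bound for Count3.

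**Data Structures and Attention in Low Dimension.** Our lower bound adapts cell sampling (Siegel, 2004; Panigrahy et al., 2010; Larsen, 2012), which Golovnev et al. (2019) and Chung & Larsen (2022) applied to 3SUM-indexing. We split the input into three phases, as in Pătraşcu (2010). Cell sampling does not apply directly, because one softmax head reads the entire cache. To overcome this, we use an idea from fast attention algorithms: discard the keys outside a halfspace and approximate the others by a polynomial (Gupta et al., 2025). We combine it with the geometric sampling of Clarkson (1987), also used for attention by Huang & Chen (2026), and with Carathéodory coresets (Turner et al., 2020).

**Programming Transformers.** Our upper bound compiles a program into a Transformer, in the spirit of Weiss et al. (2021) and Giannou et al. (2023). Square-root trade-offs for dynamic convolution go back to Reif & Tate (1997). Merrill & Sabharwal (2025) bypass the causal mask by letting each block of padding read the preceding block. We use the same device on the input positions themselves.

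## 3 Preliminaries

**The Task.** Let $n$ be the maximum length and $V_n=\{0,\dots,n-1\}$ the vocabulary. For $t\le n$,
$$\operatorname{Count3}(x_1,\dots,x_t)=\big|\{(i,j)\in[t]^2:\ x_i+x_j+x_t\equiv0\pmod t\}\big|\bmod t .$$

**Precision.** Let $p\ge\max(3,\log_2n)$ be an integer. A *format of precision $p$* is a nonempty set $\mathbb F\subseteq[-2^p,2^p]$ whose elements are at least $2^{-p}$ apart. In particular, $|\mathbb F|\le2^{3p}$. Rounding is to the nearest element of $\mathbb F$, with ties broken downward. The lower bound holds for every format. The constructions use $\mathbb F=2^{-p}\mathbb Z\cap[-2^p,2^p]$.

**Encoders and Decoders.** A model has $L$ layers, each with $H$ heads of dimension $d$, and $D=Hd$. Position $i$ has a state in $\mathbb F^D$, initially an arbitrary function of $(x_i,i)$. For each head it computes a query $q_i\in\mathbb R^d$, a key $k_i\in\mathbb F^d$ and a value $v_i\in\mathbb F^d$. These are arbitrary functions of its state and position.

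For a list $K$ of triples (weight, key, value), write
$$\operatorname{Att}(q;K)=\frac{\sum_{(w,k,v)\in K}w\,e^{\langle q,k\rangle}v}{\sum_{(w,k,v)\in K}w\,e^{\langle q,k\rangle}}.$$
A *cache* is such a list with all weights equal to $1$. Position $i$ receives $\operatorname{Att}(q_i;K)$, rounded coordinatewise. In a decoder, $K$ is the cache of the positions $j\le i$. In an encoder, it is the cache of all positions.

The next state is an arbitrary function of the current state and the $H$ rounded vectors. The prediction $f_{\mathcal D}$ or $f_{\mathcal E}$ is an arbitrary $V_n$-valued function of the final state of the last position. All these maps may depend on $n$.

We call a decoder *standard* if it has one head, linear query, key and value maps, skip connections, and ReLU MLPs with one hidden layer of constant width. Its embedding puts $x_i$, $i$ and $1$ in three coordinates, and its prediction is read from one coordinate.

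## 4 Expressive Power of Encoders vs. Decoders on Count3

We begin with the easy side. The following lemma is the encoder bound of Ewer et al., with an explicit depth. Appendix A.1 verifies it in our model.

**Lemma 4.1.** *There is an encoder with $L=3$, $H=1$, $D=O(1)$ and $p=O(\log n)$ that computes Count3 on $V_n^t$ for every $t\le n$.*

How close can a decoder come? Our two theorems bound the answer from both sides.

**Theorem 4.2.** *There is an absolute constant $C$ such that every decoder $\mathcal D$ with $L$ layers, dimension $D$ and precision $p$ satisfies*
$$\Pr\big[f_{\mathcal D}(X)=\operatorname{Count3}(X)\big]\le(LDp)^{CLD}\,n^{-1/20},$$
*where $X$ is uniform on $V_n^n$.*

**Theorem 4.3.** *There are standard decoders with $D=O(1)$ and $p=O(\log n)$ that compute $\operatorname{Count3}(x_1,\dots,x_t)$ for all $t\le n$,*

1. *with $L=O(\sqrt n\log^2n)$, whenever $0\le x_1,\dots,x_t<t$;*
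2. *with $L=O(n^{9/10}\log^2n)$, whenever $x_1,\dots,x_t\in V_n$.*

By Theorem 4.2, accuracy $n^{-1/40}$ requires
$$LD\log(LDp)=\Omega(\log n).$$
For fixed $D$ and polylogarithmic $p$, this gives $L=\Omega(\log n/\log\log n)$. For fixed $L$ and $D$, it gives $p=n^{\Omega(1)}$.

Theorem 4.3 shows that the conclusion $L=\Omega(n)$ of Lemma 6.2 of Ewer et al. is false over $V_n$. This vocabulary covers both their encoder construction and their Count3 experiments. Their conjecture therefore cannot hold over $V_n$ in the sense in which that lemma uses it.

These statements have limits. Theorem 4.2 gives nothing once $D$ is a large multiple of $\log n/\log\log n$, and it assumes that each softmax average is computed accurately before being rounded. Theorem 4.3 does not address vocabularies much larger than $n$.

> **Finding 1:** *With no complexity assumption, three encoder layers solve a task on which fixed-dimension, log-precision decoders of depth $o(\log n/\log\log n)$ are almost always wrong.*

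## 5 Space Complexity of a KV-Cache

Reproducing a head on all possible queries may require its whole cache. We show that the queries split into few classes, each of which needs only a small part of it.

**Lemma 5.1.** *Let $K$ be a cache of $m$ entries, where $2\le m\le2^p$. Let $Q\subset\mathbb R^d$ be finite and $0<\varepsilon<1$. Then $Q$ can be partitioned into $(dp/\varepsilon)^{O(d)}$ classes, each with a weighted sublist $\widetilde K$ of $K$, such that:*

1. *$\widetilde K$ has at most $\varepsilon m+(d+1)(48p)^d$ entries, with weights in $2^{-5p}\mathbb Z\cap[0,m]$;*
2. *for every $q$ in the class and every nonempty cache $K'$,*
$$\|\operatorname{Att}(q;K\cup K')-\operatorname{Att}(q;\widetilde K\cup K')\|_\infty<2^{-p}.$$

Here $\cup$ denotes concatenation, and the constant in $O(d)$ is absolute. The proof is deferred to Appendix A.3.

We now apply the lemma to all heads at once. Write a sequence of length $n$ as $(A,T,x)$, where $A$ has $n-m-1$ tokens, $T$ has $m$ tokens and $x$ is the last token. Put
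$$N=(LDp)^{C_0LD}$$
for a sufficiently large absolute constant $C_0$.

**Lemma 5.2.** *Suppose $N\le m<n$. For every decoder $\mathcal D$ and every $A$, there is a family $\mathcal G_A$ of at most $2^{m/2}$ functions $V_n\to V_n$ with the following property. For every $T$ there are $g_1,\dots,g_N\in\mathcal G_A$ such that*
$$f_{\mathcal D}(A,T,x)\in\{g_1(x),\dots,g_N(x)\}\qquad\text{for all }x\in V_n .$$

*Proof.* Set $\varepsilon=1/(52LDp)$ and $S=\lfloor\varepsilon m\rfloor+(d+1)(48p)^d$. A *sketch* specifies two things for each of the $LH$ heads:

- a list of $S$ triples, with weights as in Lemma 5.1 and with keys and values in $\mathbb F^d$;
- a correction vector in $\{-1,0,1\}^d$.

Shorter lists are padded with triples of weight zero. There are at most $2^{7p+6pd}\le2^{13pd}$ possible triples. The binary logarithm of the number of sketches is therefore at most
$$13LDp\,S+2LD\le\frac m4+13LDp(d+1)(48p)^d+2LD\le\frac m4+\frac N4\le\frac m2 .$$

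**The function of a sketch.** By causality, the caches of the first $n-m-1$ positions depend only on $A$. Given a sketch and a token $x$, we simulate position $n$ layer by layer. At each head, the simulated position attends to the exact cache of $A$, to its own entry, and to the list in the sketch. We round the result and move each coordinate by $-1$, $0$ or $1$ places in $\mathbb F$, as the correction vector prescribes. A move beyond an end of $\mathbb F$ is ignored. The resulting prediction is $g(x)$. Let $\mathcal G_A$ be the family of these functions $g$.

**Covering the true predictions.** Fix $T$. By causality again, the cache $K$ of the positions of $T$ at a given head does not depend on $x$. Let $q(x)$ be the true query of position $n$ at this head. Applying Lemma 5.1 to $K$ and $\{q(x):x\in V_n\}$ partitions $V_n$ into $(LDp)^{O(d)}$ classes.

Within a class, replacing $K$ by $\widetilde K$ changes each output coordinate by less than $2^{-p}$. Two numbers this close round to equal or adjacent elements of $\mathbb F$, since every non-extreme element has a rounding interval of length at least $2^{-p}$. Hence each $x$ has a correction vector that restores the true rounded output. Split each class into at most $3^d$ parts according to this vector.

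Now take the common refinement of these partitions over all heads. It has at most $(LDp)^{O(dLH)}\le N$ parts, and each part determines a sketch. For $x$ in that part, induction on the layers shows that the simulation has the true state at every layer. It therefore returns $f_{\mathcal D}(A,T,x)$. ∎

## 6 Task-Specific Analysis

Lemma 5.2 holds for any task. What we need from Count3 is that, for a typical $A$, a single function of the last token can be useful for only a few choices of $T$.

Fix $m=\lfloor n^{1/5}\rfloor$ and write $c_{A,T}(x)=\operatorname{Count3}(A,T,x)$. Call $T$ *simple* if its tokens are distinct. Say that a function $g:V_n\to V_n$ *fits* $T$ if $T$ is simple and $g(x)=c_{A,T}(x)$ for at least $10\,n\,m^{-1/4}$ values of $x$.

**Lemma 6.1.** *Let $n$ be sufficiently large. With probability at least $1-1/n$ over a uniform $A$, every $g:V_n\to V_n$ satisfies*
$$\Pr_T[\,g\text{ fits }T\,]\le2^{-m},$$
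*where $T$ is uniform on $V_n^m$.*

*Proof.* Identify $V_n$ with $\mathbb Z_n$. Call two simple sequences $T,T'$ *far* if they share at most $m/2$ values.

**Step 1: one far pair and one last token.** Let $u=\mathbf 1_T-\mathbf 1_{T'}$, a function on $\mathbb Z_n$. It takes the values $1$ and $-1$ equally often, and its support has between $m$ and $2m$ elements. Write $A=(a_1,\dots,a_{n'})$, where $n'=n-m-1\ge n/2$. Pairs of positions that avoid the middle block cancel in the difference, so
$$c_{A,T}(x)-c_{A,T'}(x)\equiv2\sum_{i=1}^{n'}u(-x-a_i)+\kappa\pmod n, \tag{1}$$
where $\kappa$ depends on $T,T',x$ but not on $A$.

The number $Y$ of nonzero terms in the sum is binomial, with mean in $[m/2,2m]$ and variance at most $2m$. By Chebyshev's inequality, $Y\in[m/4,4m]$ except with probability $32/m$. Given such a $Y$, the sum consists of $Y$ independent uniform signs. Since $n>16m$, at most one value of the sum makes (1) vanish. That value has probability at most $Y^{-1/2}\le2/\sqrt m$. Thus
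$$\Pr_A[c_{A,T}(x)=c_{A,T'}(x)]\le\frac2{\sqrt m}+\frac{32}m\le\frac3{\sqrt m}.$$

**Step 2: all far pairs.** Let $W(A)$ be the number of $x$ with $c_{A,T}(x)=c_{A,T'}(x)$. By Step 1, $\mathbb EW\le3n/\sqrt m$. Changing one $a_i$ affects (1) for at most $4m$ values of $x$.

We use the inequality of McDiarmid (1989): if each of $n'$ independent variables can change a function by at most $c$, then the function exceeds its mean by $s$ with probability at most $\exp(-2s^2/(n'c^2))$. It gives
$$\Pr_A\big[W\ge4n/\sqrt m\big]\le\exp\big(-n/(8m^3)\big)\le\exp(-m^2/8).$$
There are at most $n^{2m}$ far pairs, and $n^{2m}e^{-m^2/8}\le1/n$ for large $n$. So with probability at least $1-1/n$, every far pair has $W<4n/\sqrt m$. Fix such an $A$.

**Step 3: a Johnson-type bound.** Let $r=\lceil m^{1/4}\rceil\le2m^{1/4}$. Suppose that $g$ fits $r$ pairwise far sequences. Any two of the $r$ agreement sets meet in fewer than $4n/\sqrt m$ points. By inclusion–exclusion, their union has size at least
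$$r\cdot\frac{10n}{m^{1/4}}-\frac{r^2}2\cdot\frac{4n}{\sqrt m}\ge10n-8n>n,$$
which is impossible.

A maximal pairwise far family of sequences that $g$ fits thus has fewer than $r$ members. Every sequence that $g$ fits has more than $m/2$ of its tokens among the values of one member. For a uniform $T$, this has probability at most $r\,2^m(m/n)^{m/2}\le2^{-m}$. ∎

*Proof of Theorem 4.2.* If $N>m$, or if $n$ is below an absolute constant, the claimed bound exceeds $1$ for large $C$. Otherwise, draw $(A,T,x)$ uniformly and exclude three events:

- $A$ fails the conclusion of Lemma 6.1. This has probability at most $1/n$.
- $T$ is not simple. This has probability at most $m^2/n$.
- $A$ satisfies that conclusion, and some $g\in\mathcal G_A$ fits $T$. This has probability at most $2^{m/2}2^{-m}$.

For every remaining $(A,T)$, each of the $N$ functions of Lemma 5.2 agrees with $c_{A,T}$ on less than a $10m^{-1/4}$ fraction of $V_n$. The decoder can be correct only where one of them is. Its success probability is therefore at most
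$$\frac1n+\frac{m^2}n+2^{-m/2}+10Nm^{-1/4}=O(Nn^{-1/20}).$$
Since $LDp\ge3$, the implied constant can be absorbed into $C$. ∎

**Remark 6.2.** The proof needs only that the caches of $A$ do not depend on $(T,x)$, and that those of $T$ do not depend on $x$. Theorem 4.2 therefore also holds for prefix decoders with full attention on a prefix of length at most $n-m-1$. Ewer et al. observed experimentally that prefix decoders fail on Count3.

### 6.1 A Decoder of Sublinear Depth

The argument for linear depth charges every position for intermediate values specific to its own modulus. A decoder can avoid this cost by counting pair sums over the integers, where positions can share work. Define
$$r_t(s)=\big|\{(i,j)\in[t]^2:x_i+x_j=s\}\big|.$$

We describe the decoder by a *causal program*, a fixed list of instructions that all positions execute simultaneously. Each position has $O(1)$ integer registers of magnitude $n^{O(1)}$, two of which initially hold $x_i$ and $i$. There are two kinds of instruction.

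- **Arithmetic.** Add, subtract, multiply, divide with remainder, or compare registers and constants.
- **Find$(\ell,a)$.** A designated register $\lambda_j$ is the *label* of position $j$. Position $i$ supplies its own $\ell$ and $a\in\{0,\dots,n\}$. It copies registers from a position $j\le i$ that has label $\ell$ and is nearest to $a$, or learns that no such position exists.

Instructions may be made conditional on a register. Taking $\lambda_j=j$ lets a position read any earlier position. The next two lemmas are proved in Appendix B.

**Lemma 6.3.** *A causal program of length $S$ is executed by a standard decoder with $L=O(S\log n)$, $D=O(1)$ and $p=O(\log n)$.*

**Lemma 6.4.** *Suppose that the tokens lie in $V_n$ and each position $t\le n$ holds an integer $s_t$. A causal program of length $O(\sqrt n\log n)$ computes $r_t(s_t)$ at every position $t$.*

*Proof of Theorem 4.3.* We have
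$$\operatorname{Count3}(x_1,\dots,x_t)=\Big(\sum_{k\ge0}r_t(kt-x_t)\Big)\bmod t. \tag{2}$$

**Part 1.** If all tokens are below $t$, only $k=0,1,2$ contribute. Run the program of Lemma 6.4 three times and apply Lemma 6.3.

**Part 2.** Let $M=\lceil n^{3/5}\rceil$. At positions $t>M$, only $k\le3n/M$ contribute to (2). So $O(n^{2/5})$ runs of Lemma 6.4 serve all these positions, using $O(n^{9/10}\log n)$ instructions.

Position $1$ outputs $0$. For each $\mu=2,\dots,M$ in turn, the first $\mu$ positions reduce a copy of their tokens modulo $\mu$ and run the program of Part 1 for maximum length $\mu$. Position $\mu$ keeps the result. This takes $\sum_{\mu\le M}O(\sqrt\mu\log n)=O(n^{9/10}\log n)$ instructions. All runs reuse the same registers, so Lemma 6.3 applies. ∎

> **Finding 2:** *A decoder of fixed dimension solves Count3 with polynomially fewer than $n$ layers.*

## 7 Discussion

Count3 does separate ENTP from decoder-only Transformers. The separation needs no conjecture and holds on uniformly random inputs, but it is smaller than was conjectured. At fixed dimension and logarithmic precision, with tokens below the sequence length, the optimal decoder depth lies between $\Omega(\log n/\log\log n)$ and $O(\sqrt n\log^2n)$.

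We have not closed this gap. The lower bound has the order at which cell sampling usually stops, so a polynomial bound will probably need another method. It also remains open whether Count3 is hard for constant-depth decoders of polylogarithmic dimension.

## A Deferred Proofs

Both constructions use the following fact.

**(∗)** *If every non-maximal score is at least $4p$ below the maximum, then the attention output differs from the average value at the maximizers by less than $2^{-p-1}$ in each coordinate.*

Indeed, the other positions have total weight at most $ne^{-4p}$, and $2^{p+1}ne^{-4p}<2^{-p-1}$. In particular, the value at a unique maximizer is copied exactly after rounding.

### A.1 Proof of Lemma 4.1

We follow the RASP program of Ewer et al. Let $p$ be a sufficiently large multiple of $\lceil\log_2 n\rceil$.

In layer 1, position $j$ has score $4pj$ and value $(j,x_j)$. Every position $i$ thus learns $(t,x_t)$. It computes $y_i=x_i\bmod t$ and $z_i=(-x_i-x_t)\bmod t$.

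In layer 2, the query is $(z_i^2,z_i,1)$. The key is $-4p(1,-2y_j,y_j^2)$ for $j<t$ and zero for $j=t$. The value is $\mathbf 1[j=t]$. By (∗), the rounded output is within $2^{-p}$ of $1/(1+c_i')$, where $c_i'=|\{j<t:y_j=z_i\}|$. This determines $c_i'$, and hence $c_i=c_i'+\mathbf 1[y_t=z_i]$.

In layer 3, uniform attention gives $\frac1t\sum_ic_i$ to within $2^{-p}$. Multiplying by $t$, rounding to an integer and reducing modulo $t$ gives Count3. ∎

### A.2 A Cutting Lemma

The following is the sampling argument of Clarkson (1987). We include a proof because we need the dependence on the dimension.

**Lemma A.1.** *Let $Y\subset\mathbb R^r$ be finite, let $h_1,\dots,h_m$ be hyperplanes avoiding $Y$, with $m\ge2$, and let $0<\varepsilon<1$. Then $Y$ can be partitioned into at most $(O(r^3\varepsilon^{-1}\log m))^r$ classes such that, for each class, at most $\varepsilon m$ of the $h_j$ separate two of its points.*

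*Proof.* Enclose $Y$ in the interior of a simplex, and add its $r+1$ bounding hyperplanes. Let $U$ be the set of points that are the unique intersection of $r$ of the $m+r+1$ hyperplanes.

A hyperplane *crosses* a set if the set has points strictly on both sides of it. Call the convex hull of $r+1$ points of $U$, not necessarily distinct, *heavy* if more than $\varepsilon m$ of the $h_j$ cross it. There are at most $(m+r+1)^{r(r+1)}$ hulls. Sample
$$s=\lceil\varepsilon^{-1}r(r+1)\ln(m+r+1)\rceil$$
of the $h_j$ independently and uniformly. A given heavy hull is crossed by none of them with probability less than $e^{-\varepsilon s}$. By a union bound, some sample crosses every heavy hull. Fix such a sample.

Consider the closed faces of the arrangement formed by the sample and the bounding hyperplanes. Choose a vertex $b(P)\in U$ of each bounded face $P$. Every point of a bounded face $P$ of positive dimension lies in the convex hull of $b(P)$ and some facet of $P$: follow the ray from $b(P)$ through the point to its last point in $P$. By induction, each $y\in Y$ lies in
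$$\Delta=\operatorname{conv}\{b(P_0),\dots,b(P_r)\}$$
for some chain $P_0\subset\dots\subset P_r$ of bounded faces with $\dim P_i=i$. Assign one such chain to each $y$, and group the points by their chains. Since $\Delta\subseteq P_r$, no sampled hyperplane crosses $\Delta$. So $\Delta$ is not heavy, as required.

It remains to count chains. For each $i\ge1$, record a hyperplane $g_i$ of the arrangement that contains $P_{i-1}$ but not $P_i$, together with the side of $g_i$ on which $P_i$ lies. Since $\operatorname{aff}P_{i-1}=\operatorname{aff}P_i\cap g_i$, the record determines all the affine hulls, and in particular $P_0$. Each $P_i$ is then the unique face with the given affine hull that has $P_{i-1}$ as a facet and lies on the given side. There are therefore at most $(2(s+r+1))^r$ chains. ∎

### A.3 Proof of Lemma 5.1

Let $(k_j,v_j)_{j\in[m]}$ be the entries of $K$. Put $\gamma=2^{-5p}$ and $\mu(q)=\max_j\langle q,k_j\rangle$. Since $Q$ is finite, we can choose $\tau\in[5p,6p]$ such that $\langle q,k_j\rangle\ne\mu(q)-\tau$ for all $q\in Q$ and all $j$.

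Apply Lemma A.1 in $\mathbb R^{d+1}$ to the points $(q,\mu(q))$ and the hyperplanes $\{(q,z):\langle q,k_j\rangle=z-\tau\}$. As $\log_2m\le p$, this gives $(dp/\varepsilon)^{O(d)}$ classes. Fix one class. The indices $j$ split into three sets:

- $J_0$, where $\langle q,k_j\rangle<\mu(q)-\tau$ throughout the class;
- $J_1$, where $\mu(q)-\tau<\langle q,k_j\rangle\le\mu(q)$ throughout the class;
- $J_2$, the remaining indices, of which there are at most $\varepsilon m$.

We drop $J_0$ and keep $J_2$ with weight $1$.

**Compressing $J_1$.** If $J_1$ is nonempty, fix $j_0\in J_1$. For $j\in J_1$ and $q$ in the class, $|\langle q,k_j-k_{j_0}\rangle|\le\tau$. Let $E$ be the sum of the first $\nu=48p$ terms of the Taylor series of $\exp$. Since $\nu\ge8\tau>e^2\tau$, every $z$ with $|z|\le\tau$ satisfies
$$|e^z-E(z)|\le e^\tau(e\tau/\nu)^\nu\le e^{6p-48p}\le\gamma .$$

For $j\in J_1$, consider the vector-valued polynomial
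$$\Phi_j(q)=E(\langle q,k_j-k_{j_0}\rangle)\,(1,v_j).$$
These polynomials lie in a real vector space of dimension at most $(d+1)\nu^d$. By Carathéodory's theorem for cones, there are weights $w_j'\ge0$, at most $(d+1)\nu^d$ of them nonzero, such that
$$\sum_{j\in J_1}w_j'\Phi_j=\sum_{j\in J_1}\Phi_j \tag{3}$$
as polynomials. The first coordinate at $q=0$ gives $\sum_jw_j'=|J_1|\le m$. Round each $w_j'$ down to a multiple $w_j$ of $\gamma$. This defines $\widetilde K$ and proves the first claim.

**The error.** Fix $q$ in the class. The change in the denominator of $\operatorname{Att}$ has four contributions, each at most $m\gamma e^{\mu(q)}$:

- dropping $J_0$, since $e^{-\tau}\le\gamma$;
- replacing $\exp$ by $E$ in the original sum over $J_1$, after factoring out $e^{\langle q,k_{j_0}\rangle}\le e^{\mu(q)}$;
- replacing $E$ by $\exp$ in the weighted sum, after applying (3);
- rounding the weights.

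Let $Z\ge e^{\mu(q)}$ be the denominator for $K\cup K'$, and put $\delta=4m\gamma\le2^{2-4p}$. The denominator changes by at most $\delta Z$. By the same four steps, each coordinate of the numerator changes by at most $2^p\delta Z$. Each coordinate of the original ratio has magnitude at most $2^p$, so it changes by at most
$$\frac{2\cdot2^p\delta}{1-\delta}\le2^{4-3p}<2^{-p},$$
where we used $p\ge3$. ∎

## B Count3 Algorithms

### B.1 Proof of Lemma 6.3

Store the registers and $O(1)$ scratch values in coordinates of the state. A head with zero value map does nothing. An MLP can overwrite a coordinate $z$ despite the skip connection, because $z=\operatorname{ReLU}(z)-\operatorname{ReLU}(-z)$.

**Arithmetic.** Affine operations take one layer. For integers $a,b$,
$$\mathbf 1[a\ge b]=\operatorname{ReLU}(a-b+1)-\operatorname{ReLU}(a-b).$$
For a bit $\beta$ and $0\le a\le M$, we have $\beta a=\operatorname{ReLU}(a-M(1-\beta))$. Signs are handled by splitting numbers into positive and negative parts.

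Multiplication and division of nonnegative integers run through the $O(\log n)$ binary places $k$ in decreasing order. To multiply $a$ by $b$, set $\beta=\mathbf 1[b\ge2^k]$, subtract $2^k\beta$ from $b$, and add $2^k\beta a$ to the result. To divide $a$ by $b>0$, set $\beta=\mathbf 1[a\ge2^kb]$, subtract $2^k\beta b$ from $a$, and add $2^k\beta$ to the quotient. Each place takes $O(1)$ layers.

For a conditional instruction, inactive positions substitute harmless constant arguments and discard the result. This needs only products with a bit.

**Find.** We select the $j\le i$ that minimizes
$$26n^2(\lambda_j-\ell)^2+(4(j-a)+1)^2 .$$
The second term is at most $25n^2$ and takes distinct values for distinct $j$. It is also smaller whenever $|j-a|$ is smaller. So the minimizer is unique, and it is a nearest position with label $\ell$ if one exists.

Up to terms independent of $j$, the expression is the inner product of $(\ell,a,1)$ with an integer vector that position $j$ computes in $O(1)$ arithmetic instructions. Use $-4p$ times this vector as the key. By (∗), one head copies the requested registers exactly, including $j$ and $\lambda_j$. Comparing $\lambda_j$ with $\ell$ detects failure.

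All numbers involved are integers of magnitude at most $p\,n^{O(1)}$, so $p=O(\log n)$ suffices. ∎

### B.2 Prefix Sums by Label

**Lemma B.1.** *Suppose each position $j$ holds a label $\lambda_j$ and an integer $c_j$. After $O(\log n)$ instructions of preprocessing, every position $i$ can compute*
$$\sum_{j\le a,\ \lambda_j=\ell}c_j$$
*in $O(1)$ instructions, for any $\ell$ and $0\le a\le i$ that it holds.*

*Proof.* Partition the positions into consecutive intervals of length $2^k$. We maintain $\sigma_i$, the sum of $c_j$ over the $j\le i$ that have the same label as $i$ and lie in the same interval. For $k=0$, $\sigma_i=c_i$.

To pass from $k$ to $k+1$, each position in the right half of a new interval finds the last position of the left half with the same label, if there is one, and adds its $\sigma$. This is one Find, with target $a=n$ and with labels encoding the pairs $(\lambda_j,\lfloor(j-1)/2^k\rfloor)$. After $\lceil\log_2n\rceil$ steps there is a single interval.

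To answer a request, run Find$(\ell,a)$. If it fails, the sum is $0$. If it returns $j\le a$, no position in $(j,a]$ has label $\ell$, and the sum is $\sigma_j$. If it returns $j>a$, no position in $(a,j)$ has label $\ell$, and the sum is $\sigma_j-c_j$. ∎

### B.3 Proof of Lemma 6.4

Position $t$ first obtains $r_a(s_t)$ for a checkpoint $a$ with $t-a=O(\sqrt n\log n)$. It then accounts for the remaining tokens one at a time.

**Setup.** Let $b$ be a power of two with $\sqrt n\le b<2\sqrt n$, and let $B=2b$. By the theorem of Linnik (1944), the least prime congruent to $1$ modulo $k$ is at most $k^{O(1)}$. Taking $k=Bn^2$ gives a prime $P$ with $n^2<P\le n^{O(1)}$ and an element $\omega$ of order $B$ modulo $P$.

Write $x_i=bu_i+w_i$ with $0\le u_i,w_i<b$, and put
$$G_a(y,z)=\sum_{i\le a}y^{u_i}z^{w_i}.$$
The polynomial $G_a^2$ has degree less than $B$ in each variable. Fourier inversion in $y$ gives
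$$r_a(s)\equiv\sum_{\substack{0\le u,w<B\\ bu+w=s}}B^{-1}\sum_{\rho=0}^{B-1}\omega^{-\rho u}\,[z^w]\,G_a(\omega^\rho,z)^2\pmod P, \tag{4}$$
where $[z^w]$ extracts a coefficient. The outer sum has at most two terms. Since $0\le r_a(s)\le n^2<P$, the residue determines $r_a(s)$.

For $\beta\ge0$ and $0\le w<B$, call position $\beta B+w+1$ *slot $w$ of block $\beta$*. Using $O(\log n)$ instructions, every position stores $\omega^w\bmod P$ and the bit reversal of its slot number $w$.

**The checkpoint.** For each $\rho=0,\dots,B-1$, perform the following three steps modulo $P$.

1. *Load.* Position $i$ computes $c_i=\omega^{\rho u_i}$ by repeated squaring. By Lemma B.1 with labels $w_i$, slot $w$ of block $\beta$ obtains $[z^w]G_{\beta B}(\omega^\rho,z)$.

2. *Square.* A polynomial of degree less than $b$ is squared by a radix-2 FFT of length $B$, a pointwise squaring and an inverse FFT. This takes $R=O(\log n)$ stages, including bit reversals and scaling. In each stage, an entry of the new array depends on at most two entries of the previous array and one power of $\omega$.

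   We execute a stage by letting every block $\beta\ge1$ read these entries and this power from block $\beta-1$, which takes $O(1)$ instructions. Each array thus moves one block to the right per stage. At the end, every block $\beta\ge R$ holds the coefficients of $G_{(\beta-R)B}(\omega^\rho,z)^2$.

3. *Accumulate.* A position $t$ in a block $\beta\ge R+1$ uses the checkpoint $a=(\beta-R-1)B$. It reads from block $\beta-1$ the at most two coefficients that (4) requires for $s=s_t$. It multiplies each by its factor $B^{-1}\omega^{-\rho u}$ and adds the results to an accumulator.

Steps 2 and 3 read only from preceding blocks, so an incomplete last block causes no difficulty. Each round takes $O(\log n)$ instructions and reuses the same registers. After $B$ rounds, position $t$ holds $r_a(s_t)$ by (4). Positions in blocks $\beta\le R$ use $a=0$ and $r_0=0$. In both cases, $t-a\le(R+2)B$.

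**The remaining tokens.** Let $h_j(v)=|\{i\le j:x_i=v\}|$. Counting the pairs whose larger index is $j$ gives
$$r_j(s)-r_{j-1}(s)=h_j(s-x_j)+h_{j-1}(s-x_j).$$
Run the preprocessing of Lemma B.1 with labels $x_i$ and $c_i=1$. Position $t$ can then read $x_j$ and evaluate this difference for $s=s_t$ in $O(1)$ instructions. It adds the differences for $j=a+1,\dots,t$, in $(R+2)B$ conditional iterations, and obtains $r_t(s_t)$.

The program has length $O(B\log n)=O(\sqrt n\log n)$ and uses $O(1)$ registers. ∎
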